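# THE EXACT CONVERGENCE EXPONENT OF THE CONTINUOUS CONDITIONAL GRADIENT METHOD FOR SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the continuous conditional gradient method with exact linear minimization approaches the solution in the worst case. The objective is $\mu$-strongly convex with $L$-Lipschitz gradient, $\mu<L$, and the feasible set is a closed bounded convex subset of a Hilbert space. The known estimate of the squared distance to the solution is $O(h^{-1})$, where $h$ is the exponential of the integrated step parameter. We improve it to $O(h^{-\sigma})$ with $\sigma=(\sqrt L+\sqrt\mu)^2/(L+\mu)$, and construct a problem on which the squared distance is exactly $h^{-\sigma}$. Finite-dimensional problems with unique trajectories come arbitrarily close to this exponent. The same exponent is sharp for the iterative method with prescribed nonsummable, square summable steps, when the set is strongly convex and the gradient at the solution is nonzero. Without the Lipschitz condition, the exponent $1$ cannot be increased.

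**Keywords:** Conditional gradient, continuous methods, convergence rate, lower bounds.

## 1. INTRODUCTION

Let $U$ be a nonempty closed bounded convex subset of a real Hilbert space $H$, and let $J:H\to\mathbb R$ be strongly convex and continuously Fréchet differentiable. The problem

$$J(u)\to\inf,\quad u\in U, \tag{1.1}$$

has a unique solution $u_*$. Put $M(u)=\operatorname{Argmin}\{\langle J'(u),z\rangle : z\in U\}$. We are concerned with the continuous conditional gradient method

$$u'(t)+\beta(t)u(t)\in\beta(t)M(u(t)),\quad t\ge0,\quad u(0)=u_0\in U, \tag{1.2}$$

and with its iterative counterpart, the Frank–Wolfe method

$$u_{k+1}\in(1-\beta_k)u_k+\beta_kM(u_k),\quad k\ge0,\quad u_0\in U. \tag{1.3}$$

Throughout, $\beta$ is continuous and positive, $0<\beta_k\le1$, and

$$\int_0^\infty\beta(s)\,ds=\infty,\qquad \sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty. \tag{1.4}$$

Rates will be expressed through

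$$h(t)=\exp\int_0^t\beta(s)\,ds,\qquad h_k=\exp\sum_{j<k}\beta_j .$$

A trajectory of (1.2) is a locally absolutely continuous function satisfying the inclusion almost everywhere. It never leaves $U$ [7, Lemma 2.1]. Taking $\ln h(t)$ as the new time reduces (1.2) to the case $\beta\equiv1$, $h(t)=e^t$, and all proofs are written for that case.

Jaćimović and Geary [7, Corollary 2.1] obtained a convergence rate for (1.2), allowing an error $\varepsilon(t)$ in the linear subproblem. For $\varepsilon\equiv0$ and a $\mu$-strongly convex function $J$, their estimate reads

$$\|u(t)-u_*\|^2\le\frac{2\,(J(u_0)-J(u_*))}{\mu\,h(t)} . \tag{1.5}$$

We ask how far the power of $h$ in (1.5) can be raised. For $0<\mu<L$, let $F(\mu,L)$ be the class of functions $J$ for which $J-\frac\mu2\|\cdot\|^2$ is convex and $J'$ is $L$-Lipschitz. On this class the answer is

$$\sigma=\frac{(\sqrt L+\sqrt\mu)^2}{L+\mu}=1+\frac{2\sqrt{\mu L}}{L+\mu}\in(1,2). \tag{1.6}$$

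Section 2 proves the upper estimates. Section 3 gives a problem with $\|u(t)-u_*\|^2=h(t)^{-\sigma}$ for all $t$. Section 4 approximates this exponent in finite dimensions, for both methods, and shows that the exponent in (1.5) is the best possible under the hypotheses of [7]. The upper estimates require exact linear minimization. The examples also apply to the inexact method of [7], since exact trajectories are admissible for every $\varepsilon(t)\ge0$.

Later analyses of (1.2) give the rate $1/h$ for the objective [2] and for the gap function [6]; the latter argument comes from best response dynamics [5]. For (1.3), the closest result known to us is that of Wirth, Peña and Pokutta [15]. On a strongly convex set with nonvanishing gradient, and with $\beta_k=\ell/(k+\ell)$, they prove $J(u_k)-J(u_*)=O(k^{-\ell})$. For $J\in F(\mu,L)$ this gives $\|u_k-u_*\|=O(k^{-\ell/2})$. We obtain $O(k^{-\sigma\ell/2})$ and show that this exponent is sharp. The recent lower bounds for strongly convex sets in [4] and [12] concern function values, under line search and short steps and in the oracle model, respectively.

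Our examples are obtained by convex interpolation [1], [14] along prescribed curves. Cycles were used in this way for the heavy-ball method in [3], and decaying spirals and their orthogonal sums for momentum methods in [11] and [13]. We use the same device. Here the objective and the feasible set have to be interpolated simultaneously, and we find an explicit distribution of frequencies for which this is possible at the critical exponent.

## 2. THE ESTIMATES OF THE CONVERGENCE RATE

Multiplying $J$ by a positive constant changes neither the methods nor $\sigma$. In the proofs we therefore assume, unless stated otherwise, that

$$\mu L=1,\qquad m=\frac{L+\mu}2,\qquad\sigma=1+\frac1m .$$

For two points $u,\tilde u$ write $\Delta x=\tilde u-u$ and $\Delta g=J'(\tilde u)-J'(u)$. A standard inequality for $F(\mu,L)$ [10, Theorem 2.1.12], whose proof is valid in Hilbert space, then takes the form

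$$\|\Delta x\|^2+\|\Delta g\|^2\le2m\langle\Delta g,\Delta x\rangle . \tag{2.1}$$

For $u\in U$ put $x=u-u_*$, $g=J'(u)-J'(u_*)$, and

$$G(u)=\max_{z\in U}\langle J'(u),u-z\rangle,\qquad S(u)=\max_{z\in U}\langle J'(u),u_*-z\rangle,$$

$$V(u)=S(u)+\langle g,x\rangle-\frac1{2m}\|g\|^2 .$$

**Lemma 2.1.** *Let $J\in F(\mu,L)$, $\mu L=1$, $u,\tilde u\in U$, $w\in M(u)$, $\tilde w\in M(\tilde u)$ and $\eta>0$. Then*

$$\frac1{2m}\|x\|^2\le V(u)\le G(u), \tag{2.2}$$

$$\langle g,w-u\rangle+\frac1{2m}\|g\|^2\le-V(u), \tag{2.3}$$

$$V(\tilde u)-V(u)\le\sigma\langle g,\Delta x\rangle+\frac{\sigma\eta}{2m}\|g\|^2+\Big\langle\Delta g,\frac{\Delta x}\eta-(\tilde w-\tilde u)\Big\rangle . \tag{2.4}$$

**Proof:** The left inequality in (2.2) follows from $S\ge0$ and from (2.1) for the pair $u_*,u$. Recall that $\langle J'(u_*),z-u_*\rangle\ge0$ for $z\in U$. With $z=u$ this gives $G(u)\ge S(u)+\langle g,x\rangle\ge V(u)$. With $z=w$ it gives $\langle g,w-u_*\rangle\le-S(u)$, which is (2.3).

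Since $S(\tilde u)=\langle J'(\tilde u),u_*-\tilde w\rangle$ and $S(u)\ge\langle J'(u),u_*-\tilde w\rangle$, we have $S(\tilde u)-S(u)\le\langle\Delta g,u_*-\tilde w\rangle$. Expanding the other two terms of $V$ and discarding $-\|\Delta g\|^2/(2m)$, we find

$$V(\tilde u)-V(u)\le\langle g,\Delta x\rangle-\frac1m\langle g,\Delta g\rangle-\langle\Delta g,\tilde w-\tilde u\rangle . \tag{2.5}$$

On the other hand, by (2.1),

$$0\le\|\Delta x+\Delta g+\sigma\eta g\|^2\le2(m+1)\langle\Delta g,\Delta x\rangle+2\sigma\eta\langle g,\Delta x+\Delta g\rangle+\sigma^2\eta^2\|g\|^2. \tag{2.6}$$

Divide (2.6) by $2(m+1)\eta=2m\sigma\eta$ and add it to (2.5). The result is (2.4). Lemma 2.1 is proved.

**Theorem 2.1.** *If $J\in F(\mu,L)$, then every trajectory of (1.2) satisfies*

$$\|u(t)-u_*\|^2\le\Big(\frac1\mu+\frac1L\Big)\frac{G(u_0)}{h(t)^{\sigma}},\quad t\ge0. \tag{2.7}$$

**Proof:** The trajectory is Lipschitz and $V$ is Lipschitz on $U$, so $v(t)=V(u(t))$ is Lipschitz. Let $t>0$ be a point at which $u'$ and $v'$ exist and $w(t)=u(t)+u'(t)\in M(u(t))$.

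Apply (2.4) with $u=u(t-\eta)$, $\tilde u=u(t)$, $\tilde w=w(t)$. Its last term is $o(\eta)$, because $\|\Delta g\|=O(\eta)$ and $\Delta x/\eta\to u'(t)$. Dividing by $\eta$, letting $\eta\to0$ and using (2.3), we obtain

$$v'(t)\le\sigma\Big(\langle g(t),w(t)-u(t)\rangle+\frac1{2m}\|g(t)\|^2\Big)\le-\sigma v(t).$$

Hence $v(t)\le v(0)e^{-\sigma t}$. Now (2.2) and $2m=1/\mu+1/L$ give (2.7), which is invariant under scaling of $J$. Theorem 2.1 is proved.

**Remark 2.1.** The gain over (1.5) is not visible in the function values. Indeed, $a(t)=\langle J'(u_*),u(t)-u_*\rangle$ satisfies $a'\ge-\beta a$, so that $J(u(t))-J(u_*)\ge a(t)\ge a(0)/h(t)$.

For the iterative method we need a continuous map $M$.

**Definition 2.1.** The set $U$ is *strongly convex* if there is $\alpha>0$ such that, for all $a,b\in U$, it contains the ball with center $(a+b)/2$ and radius $\alpha\|a-b\|^2$.

The next fact is classical; compare [8] and [6].

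**Lemma 2.2.** *Let $U$ be strongly convex, $J\in F(\mu,L)$ and $J'(u_*)\ne0$. Then $M$ is single-valued and Lipschitz on $U$, and $M(u_*)=u_*$. In particular, (1.2) has at most one trajectory.*

**Proof:** The unconstrained minimizer of $J$ lies outside $U$, so strong convexity of $J$ gives $\|J'(u)\|\ge\chi>0$ on $U$. Let $w\in M(u)$ and $z\in U$. Comparing $w$ with the points of the ball centered at $(w+z)/2$, we get

$$\langle J'(u),z-w\rangle\ge2\alpha\chi\|z-w\|^2 .$$

Adding two such inequalities yields $4\alpha\chi\|\tilde w-w\|\le\|J'(\tilde u)-J'(u)\|$ for $w\in M(u)$, $\tilde w\in M(\tilde u)$. Finally, $u_*\in M(u_*)$ by optimality. Lemma 2.2 is proved.

**Theorem 2.2.** *Let $U$ be strongly convex, $J\in F(\mu,L)$, $J'(u_*)\ne0$, and let the steps satisfy (1.4). Then the sequence (1.3) satisfies $\|u_k-u_*\|^2=O(h_k^{-\sigma})$.*

**Proof:** Let $\Lambda$ be a Lipschitz constant of $M$. Apply (2.4) with $u=u_k$, $\tilde u=u_{k+1}$, $\eta=\beta_k$, so that $\Delta x=\eta(w-u)$. By (2.3), the sum of the first two terms on the right is at most $-\sigma\beta_kV(u_k)$.

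Since $M(u_*)=u_*$, we have $\|w-u\|\le(1+\Lambda)\|x\|$. Therefore the last term is

$$\langle\Delta g,\Delta x-(\tilde w-w)\rangle\le L(1+\Lambda)\|\Delta x\|^2\le L(1+\Lambda)^3\beta_k^2\|x\|^2\le C\beta_k^2V(u_k),$$

where $C=2mL(1+\Lambda)^3$. Thus $V(u_{k+1})\le\exp(-\sigma\beta_k+C\beta_k^2)V(u_k)$, and the assertion follows from (1.4) and (2.2). Theorem 2.2 is proved.

## 3. AN EXTREMAL EXAMPLE

We first give a condition under which one curve is the gradient of a function from $F(\mu,L)$ along another curve.

Fix $\gamma>0$ and a real Hilbert space $E$. Let $\mathcal C$ be the set of locally absolutely continuous curves $a:[0,\infty)\to E$ such that

$$a(\infty):=\lim_{t\to\infty}a(t)=0,\qquad[a]:=\operatorname*{ess\,sup}_{t\ge0}\gamma^{-1}e^{\gamma t}\|a'(t)\|<\infty .$$

With $D(t,s)=|e^{-\gamma t}-e^{-\gamma s}|$, we have $\|a(s)-a(t)\|\le[a]D(t,s)$. For $a,b\in\mathcal C$ define

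$$B_{a,b}(t,s)=\int_t^s\langle b(r)-b(t),a'(r)\rangle\,dr .$$

This expression is bilinear in $a,b$, and

$$|B_{a,b}|\le\tfrac12[a][b]D^2,\qquad B_{a,a}(t,s)=\tfrac12\|a(s)-a(t)\|^2,\qquad B_{b,a}(t,s)=B_{a,b}(s,t). \tag{3.1}$$

The last identity follows by integration by parts. The next lemma is a version for curves of the interpolation theorems in [1] and [14].

**Lemma 3.1.** *Let $x,g\in\mathcal C$ and $B_{Lx-g,\,g-\mu x}(t,s)\ge0$ for all $t,s\ge0$. Then there is $f\in F(\mu,L)$ on $E$ such that $f'(x(t))=g(t)$ for all $t\in[0,\infty]$. In particular, $f'(0)=0$.*

**Proof:** Put $z=(Lx-g)/(L-\mu)$, $p=g-\mu x$ and $c(t)=\int_0^t\langle p,z'\rangle\,dr$. The hypothesis says that

$$c(s)\ge c(t)+\langle p(t),z(s)-z(t)\rangle .$$

Hence the finite continuous convex function

$$\varphi(y)=\sup_{t\ge0}\{c(t)+\langle p(t),y-z(t)\rangle\}$$

satisfies $\varphi(z(t))=c(t)$ and $p(t)\in\partial\varphi(z(t))$.

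Its Moreau envelope $\varphi_1(u)=\min_y\{\varphi(y)+\frac{L-\mu}2\|u-y\|^2\}$ is convex and has an $(L-\mu)$-Lipschitz gradient. Since $(L-\mu)(x(t)-z(t))=p(t)$, the minimum for $u=x(t)$ is attained at $z(t)$, and $\varphi_1'(x(t))=p(t)$. We take $f=\varphi_1+\frac\mu2\|\cdot\|^2$. The case $t=\infty$ follows by continuity. Lemma 3.1 is proved.

**Theorem 3.1.** *Let $0<\mu<L$. There are a separable Hilbert space $H$, a compact convex set $U\subset H$, a function $J\in F(\mu,L)$ and a point $u_0\in U$ with the following property. For every $\beta$ satisfying (1.4), the method (1.2) has a trajectory such that $M(u(t))$ is a single point and*

$$\|u(t)-u_*\|^2=h(t)^{-\sigma}\quad\text{for all }t\ge0 .$$

**Proof:** Let $\mu L=1$, so that $\mu<1$. Put

$$\gamma=\frac\sigma2=\frac{(1+\mu)^2}{2(1+\mu^2)},\qquad\omega=\frac{1-\mu^2}{2(1+\mu^2)} .$$

These numbers satisfy

$$\omega^2=\gamma(1-\gamma),\qquad(1+\mu)\omega=(1-\mu)\gamma,\qquad0<2\omega<1. \tag{3.2}$$

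Consider the probability measure

$$d\nu(\xi)=\frac{2\omega^3}{\pi(\omega^2+\xi^2)^2}\,d\xi,\quad\xi\in\mathbb R .$$

It has a finite second moment, and its Fourier transform is $\rho(r)=(1+\omega|r|)e^{-\omega|r|}$. Consequently, for real $c$ and $r$,

$$\int(\omega^2+ic\xi-\xi^2)e^{i\xi r}d\nu=\rho''(r)+c\rho'(r)+\omega^2\rho(r)=\omega^2(2\omega|r|-cr)e^{-\omega|r|}. \tag{3.3}$$

Let $H=L^2(\nu;\mathbb C)$ with the real scalar product $\langle a,b\rangle=\operatorname{Re}\int\bar ab\,d\nu$. With $\lambda=\lambda(\xi)=-\gamma+i\xi$, define for $t\in\mathbb R$

$$g(t)=e^{\lambda t},\qquad x(t)=\frac{\bar\lambda}\lambda e^{\lambda t},\qquad w(t)=x(t)+x'(t)=(1+\lambda)\frac{\bar\lambda}\lambda e^{\lambda t}. \tag{3.4}$$

The curves $x,g$ are continuously differentiable, their restrictions to $[0,\infty)$ belong to $\mathcal C$, and $\|x(t)\|^2=e^{-\sigma t}$. They are chosen so that $x'+g'+\sigma g=0$, which makes the square in (2.6) vanish in the limit $\eta\to0$.

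*The objective.* By (3.2),

$$(g-\mu x)'(t)=(1+\mu)(i\xi-\omega)e^{\lambda t},\qquad(Lx-g)'(s)=-L(1+\mu)(i\xi+\omega)e^{\lambda s}.$$

Using (3.3) with $c=2\omega$ and $r=s-t$, we obtain

$$\langle(g-\mu x)'(t),(Lx-g)'(s)\rangle=2L(1+\mu)^2\omega^3e^{-\gamma(t+s)}(|r|-r)e^{-\omega|r|}\ge0 .$$

Since $B_{a,b}(t,s)=\int_t^s\int_t^r\langle b'(\tau),a'(r)\rangle\,d\tau\,dr$, it follows, for either order of $t$ and $s$, that

$$B_{Lx-g,\,g-\mu x}(t,s)\ge0. \tag{3.5}$$

Lemma 3.1 gives $J\in F(\mu,L)$ with $J'(x(t))=g(t)$ for $t\ge0$ and $J'(0)=0$.

*The feasible set.* We have $\langle g(t),w(s)\rangle=e^{-2\gamma t}K(s-t)$, where

$$K(r)=\operatorname{Re}\int(1+\lambda)\frac{\bar\lambda}\lambda e^{\lambda r}d\nu. \tag{3.6}$$

By (3.2), $(1+\lambda)\bar\lambda=-(\omega^2+i\xi-\xi^2)$. Hence (3.3) with $c=1$ gives

$$K'(r)=\omega^2(r-2\omega|r|)e^{-\gamma r-\omega|r|}.$$

As $2\omega<1$, the function $K$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Also $K(+\infty)=0$. Thus $0$ is its only minimizer, and $K(0)<0$.

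Let $A=\{0,x(0)\}\cup\{w(s):s\ge0\}$, and let $U$ be the closed convex hull of $A$. Both sets are compact. Since $x(0)=\int_{-\infty}^0e^sw(s)\,ds$, for $t\ge0$ we have

$$\langle g(t),x(0)\rangle=e^{-2\gamma t}\int_{-\infty}^0e^sK(s-t)\,ds>e^{-2\gamma t}K(0).$$

Therefore $w(t)$ is the only minimizer of $\langle g(t),\cdot\rangle$ on $A$. The minimizers on $U$ form a compact face. Its extreme points are extreme in $U$, and so belong to $A$ by Milman's theorem. Hence $M(x(t))=\{w(t)\}$.

It follows that $u(t)=x(t)$ is a trajectory starting at $u_0=x(0)$. Since $0\in U$ and $J'(0)=0$, the solution is $u_*=0$. Theorem 3.1 is proved.

## 4. FINITE-DIMENSIONAL EXAMPLES AND THE ITERATIVE METHOD

The preceding example is infinite-dimensional, and we have not claimed that its trajectory is unique. At an arbitrarily small cost in the exponent, we now obtain finite-dimensional problems to which Lemma 2.2 applies. The main step is to keep finitely many frequencies while leaving room for perturbations.

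**Lemma 4.1.** *Let $\mu L=1$, $\sigma<\theta<2$ and $\gamma=\theta/2$. There are a finite-dimensional Euclidean space $E$, curves $x,g,w\in\mathcal C$ in $E$ with $x'+x=w$, a function $\psi(t)=qe^{-2\gamma t}$ with $q>0$, and numbers $c,\epsilon_0>0$ such that:*

*a) if $\tilde x,\tilde g\in\mathcal C$, $[\tilde x-x]\le\epsilon_0$ and $[\tilde g-g]\le\epsilon_0$, then $\|\tilde x(t)\|\ge ce^{-\gamma t}$, and some $f\in F(\mu,L)$ satisfies $f'(\tilde x(t))=\tilde g(t)$ for all $t\in[0,\infty]$;*

*b) for all $t,s\in[0,\infty]$,*

$$\langle g(t),w(s)-w(t)\rangle+\psi(s)-\psi(t)\ge cD(t,s)^2. \tag{4.1}$$

**Proof:** *Step 1.* Choose $\mu_0\in(\mu,1)$ with $(1+\mu_0)^2/(1+\mu_0^2)=\theta$, and put $L_0=1/\mu_0<L$. Carry out the construction of Theorem 3.1 for $\mu_0,L_0$. We keep the notation $\nu,\lambda,K$, and denote the first two curves in (3.4) by $g^0,x^0$.

Set $a=L_0x^0-g^0$ and $b=g^0-\mu_0x^0$. By (3.5) and (3.1), all of $B_{a,a},B_{a,b},B_{b,a},B_{b,b}$ are nonnegative. Moreover,

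$$x^0=\frac{a+b}{L_0-\mu_0},\qquad Lx^0-g^0=a+(L-L_0)x^0,\qquad g^0-\mu x^0=b+(\mu_0-\mu)x^0.$$

Bilinearity and $\|x^0(s)-x^0(t)\|\ge D(t,s)$ give

$$B_{Lx^0-g^0,\,g^0-\mu x^0}\ge(L-L_0)(\mu_0-\mu)B_{x^0,x^0}\ge2c_0D^2, \tag{4.2}$$

where $c_0=(L-L_0)(\mu_0-\mu)/4$.

*Step 2.* Choose measurable real functions $\xi_n(\xi)$, each with finitely many values, such that $|\xi_n|\le|\xi|$ and $\xi_n\to\xi$ pointwise. Put $\lambda_n=-\gamma+i\xi_n$. Let $E_n\subset L^2(\nu;\mathbb C)$ be the finite-dimensional space of functions of $\xi_n$.

Define $K_n$ by (3.6) with $\lambda_n$ in place of $\lambda$. By dominated convergence, $K_n\to K$ uniformly on compact sets. Also $|K_n(r)|\le Ce^{-\gamma r}$ with $C$ independent of $n$.

Given $\epsilon>0$, put $q_\epsilon=\frac13(\min\{K(\epsilon),K(-\epsilon)\}-K(0))>0$. Then $K(0)+3q_\epsilon<0$. For all large $n$ we have

$$K_n(r)+q_\epsilon e^{-2\gamma r}\ge K(0)+2q_\epsilon>K_n(0)+q_\epsilon,\qquad|r|\ge\epsilon .$$

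Indeed, outside a compact interval independent of $n$, the left side is at least $-Ce^{-\gamma r}+q_\epsilon e^{-2\gamma r}\ge-q_\epsilon$. On that interval we use uniform convergence. The left side therefore attains its global minimum in $(-\epsilon,\epsilon)$.

Letting $\epsilon\to0$ and passing to a subsequence, we find $q_n>0$ and $r_n\to0$ such that

$$r_n\ \text{ minimizes }\ K_n(r)+q_ne^{-2\gamma r}\ \text{ on }\mathbb R. \tag{4.3}$$

Now define curves in $E_n$ by

$$g(t)=e^{\lambda_nt},\qquad x(t)=X_ne^{\lambda_nt},\qquad w=x+x',\qquad X_n=\frac{\bar\lambda_n}{\lambda_n}e^{\lambda_nr_n}-\frac1{n(1+\lambda_n)},$$

and put $\psi(t)=\big(q_ne^{-2\gamma r_n}+\frac1{2n}\big)e^{-2\gamma t}$. All three curves belong to $\mathcal C$. With $r=s-t+r_n$,

$$\langle g(t),w(s)\rangle+\psi(s)=e^{-2\gamma t}\big(K_n(r)+q_ne^{-2\gamma r}\big)+\frac1{2n}\big(\|g(s)-g(t)\|^2-\|g(t)\|^2\big).$$

Subtract the value at $s=t$. By (4.3), the difference is at least $\frac1{2n}\|g(s)-g(t)\|^2\ge\frac1{2n}D(t,s)^2$. This proves b) for every $n$; infinite values of $t,s$ are covered by continuity.

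*Step 3.* For $s\ne t$,

$$\frac{B_{Lx-g,\,g-\mu x}(t,s)}{D(t,s)^2}=\operatorname{Re}\int(1-\mu\bar X_n)(LX_n-1)\,\Phi(\xi_n,s-t)\,d\nu, \tag{4.4}$$

where

$$\Phi(\xi,r)=\frac{\int_0^r(e^{\bar\lambda\tau}-1)\lambda e^{\lambda\tau}d\tau}{(1-e^{-\gamma r})^2}=\frac{\frac\lambda{2\gamma}(1-e^{-2\gamma r})+1-e^{\lambda r}}{(1-e^{-\gamma r})^2}.$$

The first expression and the bound $|e^{\bar\lambda\tau}-1|\le\gamma^{-1}|\lambda|\,|1-e^{-\gamma\tau}|$ give $|\Phi|\le|\lambda|^2/(2\gamma^2)$. Further, $\Phi$ extends continuously to $\mathbb R\times[-\infty,+\infty]$. Its values at $r=-\infty,0,+\infty$ are $-\lambda/(2\gamma)$, $|\lambda|^2/(2\gamma^2)$ and $1+\lambda/(2\gamma)$. Hence $\sup_r|\Phi(\xi_n,r)-\Phi(\xi,r)|\to0$ for each $\xi$.

The functions $X_n$ are uniformly bounded and converge pointwise to $\bar\lambda/\lambda$. Since $\nu$ has a finite second moment, dominated convergence shows that (4.4) converges, uniformly in $t,s$, to the corresponding quotient for $x^0,g^0$. By (4.2), we can fix $n$ such that

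$$B_{Lx-g,\,g-\mu x}\ge c_0D^2,\qquad\|x(t)\|=\|X_n\|e^{-\gamma t}\ge\tfrac12e^{-\gamma t}.$$

If $\epsilon_0\le\frac14$ is small enough, bilinearity and (3.1) give $B_{L\tilde x-\tilde g,\,\tilde g-\mu\tilde x}\ge0$, so Lemma 3.1 applies. Also $\|\tilde x(t)\|\ge\frac14e^{-\gamma t}$. This proves a), with $E=E_n$ and $c=\min\{\frac14,\frac1{2n}\}$. Lemma 4.1 is proved.

The feasible sets will be supplied by an elementary lemma. A general theory of interpolation by strongly convex sets is given in [9].

**Lemma 4.2.** *Let $A$ be a bounded subset of a finite-dimensional Euclidean space. Let $(W_i,p_i)$ be a nonempty family with $W_i\in A$, $p_i\ne0$ and $\sup_i\|p_i\|<\infty$. Suppose that for some $c>0$*

$$\langle p_i,a-W_i\rangle\ge c\|a-W_i\|^2\quad\text{for all }i\text{ and all }a\in A. \tag{4.5}$$

*Then there is a compact strongly convex set $U\supset A$ on which each $\langle p_i,\cdot\rangle$ has the unique minimizer $W_i$.*

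**Proof:** Put $R=\sup_i\|p_i\|/(2c)$, and let $U$ be the intersection of the closed balls of radius $R$ centered at $W_i+Rp_i/\|p_i\|$. By (4.5), each ball contains $A$. The point $W_i$ is the unique minimizer of $\langle p_i,\cdot\rangle$ on the $i$-th ball. By the parallelogram identity, each ball satisfies Definition 2.1 with $\alpha=1/(8R)$, and hence so does $U$. Lemma 4.2 is proved.

Since $A$ is bounded, it suffices to check (4.5) for those pairs $i,a$ on which the left side is not already known to exceed a fixed positive number.

**Theorem 4.1.** *Let $0<\mu<L$ and $\sigma<\theta<2$. In some finite-dimensional space there are a compact strongly convex set $U$, a function $J\in F(\mu,L)$ with $J'(u_*)\ne0$, a point $u_0\in U$ and $c>0$ such that, for every $\beta$ satisfying (1.4), the method (1.2) has exactly one trajectory, and*

$$\|u(t)-u_*\|^2\ge c\,h(t)^{-\theta},\quad t\ge0 .$$

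**Proof:** Take the objects of Lemma 4.1. Choose $y_0\ge0$ so large that

$$\langle g(t),x(0)-w(t)\rangle+y_0-\psi(t)\ge1,\quad t\in[0,\infty]. \tag{4.6}$$

Let $y'+y=\psi$, $y(0)=y_0$. Then $y\ge0$, and $y,y'$ are bounded, so $[yg]<\infty$. For small $\delta>0$, Lemma 4.1 a) gives $f\in F(\mu,L)$ with

$$f'(x(t))=(1+\delta^2y(t))\,g(t),\qquad f'(0)=0 .$$

On $E\times\mathbb R$ define

$$J(z,v)=f(z)+\frac{v^2}2+\frac v\delta,$$

$$u(t)=(x(t),\delta y(t)),\qquad W(t)=(w(t),\delta\psi(t)),\qquad p(t)=(g(t),1/\delta).$$

Since $\mu<1<L$, we have $J\in F(\mu,L)$. Moreover,

$$u'+u=W,\qquad J'(u(t))=(1+\delta^2y(t))\,p(t).$$

Put $u_0=u(0)$ and $A=\{u_0\}\cup\{W(t):t\in[0,\infty]\}$. By (4.1), $\langle p(t),W(s)-W(t)\rangle\ge cD(t,s)^2$, while $\|W(s)-W(t)\|\le CD(t,s)$. By (4.6), $\langle p(t),u_0-W(t)\rangle\ge1$. Thus Lemma 4.2 applies to the family $(W(t),p(t))$, $t\in[0,\infty]$.

For the resulting set $U$ we have $M(u(t))=\{W(t)\}$, so $u(t)$ is a trajectory. Since $W(\infty)=0$ and $J'(0)=p(\infty)\ne0$, the solution is $u_*=0$. The trajectory is unique by Lemma 2.2, and $\|u(t)\|\ge\|x(t)\|\ge ce^{-\theta t/2}$. Theorem 4.1 is proved.

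**Theorem 4.2.** *Let $0<\mu<L$, $\sigma<\theta<2$, and let the steps $\beta_k\in(0,1]$ satisfy (1.4). In some finite-dimensional space there are a compact strongly convex set $U$, a function $J\in F(\mu,L)$ with $J'(u_*)\ne0$, a point $u_0\in U$ and $c>0$, all depending on the steps, such that the sequence (1.3) is uniquely determined and*

$$\|u_k-u_*\|^2\ge c\,h_k^{-\theta},\quad k\ge0 .$$

**Proof:** We again use Lemma 4.1. The first steps may be long, and an additional coordinate will absorb them. We choose parameters $N,\zeta_0,y_0,\delta$, in this order.

*Choice of $N$.* Since $0<\beta_k\to0$, there are arbitrarily large $N$ such that $\beta_k<1$ for $k\ge N-1$ and $\beta_{N-1}<\beta_k$ for $k<N-1$. For such $N$ put

$$t_k=0\quad(k\le N),\qquad t_{k+1}=t_k-\ln(1-\beta_k)\quad(k\ge N),\qquad t_\infty=\infty .$$

By (1.4), $t_k\to\infty$ and $t_k-\ln h_k$ is bounded. Define $\tilde x$ by

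$$\tilde x(0)=x(0),\qquad\tilde x'+\tilde x=w(t_k)\ \text{ on }(t_k,t_{k+1}),\quad k\ge N .$$

With $\tau=\sup_k(t_{k+1}-t_k)$, we have $\|w(t_k)-w(t)\|\le[w](e^{\gamma\tau}-1)e^{-\gamma t}$ on these intervals. Since $\gamma<1$, integration of the equation for $\tilde x-x$ gives $[\tilde x-x]=O(\tau)$. As $\tau\to0$ when $N\to\infty$, we can fix $N$ with $[\tilde x-x]\le\epsilon_0$.

*Choice of $\zeta_0$.* Put $b=1/\beta_{N-1}-1>0$. For $\zeta_0>0$ define

$$\zeta_{k+1}=(1-\beta_k)\zeta_k-\beta_kb\zeta_k=(1-\beta_k/\beta_{N-1})\zeta_k .$$

Then $\zeta_k$ is a nonzero multiple of $\zeta_0$ for $k<N$, and $\zeta_k=0$ for $N\le k\le\infty$. Set

$$(w_k,\psi_k)=\begin{cases}\big(x(0),\ b\zeta_k^2/2\big),&k<N,\\ \big(w(t_k),\ \psi(t_k)\big),&N\le k\le\infty,\end{cases}$$

$$P_{kj}=\langle g(t_k),w_j-w_k\rangle-b\zeta_k(\zeta_j-\zeta_k)+\psi_j-\psi_k .$$

There are three cases.

- If $k,j\ge N$, then $P_{kj}\ge cD(t_k,t_j)^2$ by (4.1).
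- If $k,j<N$, then $P_{kj}=\frac b2(\zeta_j-\zeta_k)^2$.
- If exactly one index is less than $N$, then $P_{kj}\ge\frac b2(\zeta_j-\zeta_k)^2-C$, where $C$ does not depend on $k,j,\zeta_0$.

Fix $\zeta_0$ so large that $P_{kj}\ge1$ in the third case.

*Choice of $y_0$.* Take $y_0\ge0$ so large that, for all $k\le\infty$,

$$Q_k:=\langle g(t_k),x(0)-w_k\rangle+\zeta_k(\zeta_0+b\zeta_k)+y_0-\psi_k\ge1 .$$

Put $y_{k+1}=(1-\beta_k)y_k+\beta_k\psi_k$. Define $y(t)$ by $y(0)=y_N$ and $y'+y=\psi_k$ on $(t_k,t_{k+1})$, $k\ge N$. Then $y(t_k)=y_k$ for $k\ge N$, all these quantities are nonnegative, and $y,y'$ are bounded.

*Choice of $\delta$.* For every small $\delta>0$, Lemma 4.1 a) gives $f\in F(\mu,L)$ with $f'(\tilde x(t))=(1+\delta^2y(t))g(t)$ and $f'(0)=0$. On $E\times\mathbb R^2$ put

$$J(z,\zeta,v)=f(z)+\frac{\zeta^2+v^2}2+\frac v\delta,$$

$$u_k=(\tilde x(t_k),\zeta_k,\delta y_k),\qquad W_k=(w_k,-b\zeta_k,\delta\psi_k).$$

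Then $J\in F(\mu,L)$, and $u_{k+1}=(1-\beta_k)u_k+\beta_kW_k$ for every $k\ge0$. Let $p_k=J'(u_k)/(1+\delta^2y_k)$ and $p_\infty=J'(0)$. We have

$$p_k=(g(t_k),0,1/\delta)\quad(N\le k\le\infty),\qquad p_k=\big(g(0)+O(\delta^2),\ \zeta_k+O(\delta^2),\ 1/\delta\big)\quad(k<N).$$

Thus for $k\ge N$

$$\langle p_k,W_j-W_k\rangle=P_{kj},\qquad\langle p_k,u_0-W_k\rangle=Q_k .$$

For $k<N$ these equalities hold up to errors $O(\delta^2)$, uniformly in $j$.

If $k,j<N$ and $\zeta_j=\zeta_k$, then $W_j=W_k$. Over all other pairs with $\min\{k,j\}<N$, the numbers $P_{kj}$ have a positive lower bound independent of $\delta$. For $k,j\ge N$ we have $\|W_j-W_k\|\le CD(t_k,t_j)$. Consequently, for a sufficiently small $\delta$, condition (4.5) holds with $A=\{u_0\}\cup\{W_k:k\le\infty\}$.

Lemma 4.2 now gives $U$ with $M(u_k)=\{W_k\}$, so $u_k$ is the unique sequence generated by (1.3). As before, $W_\infty=0$ and $J'(0)=p_\infty\ne0$ give $u_*=0$. Finally,

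$$\|u_k\|^2\ge\|\tilde x(t_k)\|^2\ge c^2e^{-\theta t_k},$$

and $t_k-\ln h_k$ is bounded. Theorem 4.2 is proved.

For the classical steps $\beta_k=2/(k+2)$, the quantity $h_k$ is of order $k^2$. Theorems 2.2 and 4.2 then say that, for $J\in F(\mu,L)$ on strongly convex sets with $J'(u_*)\ne0$,

$$\|u_k-u_*\|=O\big(k^{-(\sqrt L+\sqrt\mu)^2/(L+\mu)}\big),$$

and that no larger exponent is valid on this class.

We return to the hypotheses of (1.5), which contain no Lipschitz condition.

**Corollary 4.1.** *There are a compact convex set $U$ in a separable Hilbert space, a continuously Fréchet differentiable strongly convex function $J$ and a point $u_0\in U$ such that, for every $\beta$ satisfying (1.4), the method (1.2) has exactly one trajectory, and*

$$\lim_{t\to\infty}h(t)^\theta\|u(t)-u_*\|^2=\infty\quad\text{for every }\theta>1 .$$

**Proof:** Since $\sigma\to1$ as $L/\mu\to\infty$, Theorem 4.1 provides problems $(J_j,U_j)$ in spaces $H_j$, with $J_j\in F(1,L_j)$, solutions $0$ and exponents $\theta_j\to1$.

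Replacing $J_j,U_j$ by $r^2J_j(\cdot/r),rU_j$ multiplies the trajectory by $r$. Put $\varphi_j=J_j-\frac12\|\cdot\|^2$. We may thus assume that $\|u\|\le2^{-j}$ and $\|\varphi_j'(u)\|\le2^{-j}$ on $U_j$. Define

$$\hat\varphi_j(u)=\max_{\|p\|\le2^{-j}}\{\langle p,u\rangle-\varphi_j^*(p)\}.$$

The conjugate $\varphi_j^*$ is strongly convex. Hence $\hat\varphi_j$ is convex and continuously differentiable, $\|\hat\varphi_j'\|\le2^{-j}$ everywhere, and $\hat\varphi_j'=\varphi_j'$ on $U_j$.

In the orthogonal sum of the spaces $H_j$, take the compact set $U=\prod_jU_j$ and

$$J(u)=\frac12\|u\|^2+\sum_j\big(\hat\varphi_j(u^{j})-\hat\varphi_j(0)\big),$$

where $u^j$ is the $j$-th component of $u$. The series of gradients converges uniformly, so $J$ is continuously differentiable. It is also strongly convex, and $u_*=0$.

The inclusion (1.2) splits into the inclusions for the components. With the initial points of Theorem 4.1, it therefore has a unique trajectory, and $\|u(t)\|^2\ge c_jh(t)^{-\theta_j}$ for every $j$. Choosing $j$ with $\theta_j<\theta$ proves Corollary 4.1.

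**Remark 4.1.** The functions in Theorems 3.1 and 4.1 cannot be twice Fréchet differentiable at $u_*$. In the notation of Section 2, put $a=J(u)-J(u_*)-\langle J'(u_*),x\rangle\ge\frac\mu2\|x\|^2$. Along a trajectory, $a'=\langle g,w-u\rangle\le-\langle g,x\rangle$. If $J''(u_*)$ exists, then $\langle g,x\rangle=(2+o(1))a$, and so $\|u(t)-u_*\|^2\le h(t)^{-2+o(1)}$.

Additional smoothness nevertheless does not improve the uniform estimate. Mollifying the function of Theorem 4.1 gives $C^\infty$ functions in $F(\mu,L)$ whose gradients converge uniformly to $J'$. The solutions and the values $G(u_0)$ converge. By the proof of Lemma 2.2 and Gronwall's inequality, so do the trajectories on every bounded time interval. Hence no estimate $\|u(t)-u_*\|^2\le C(\mu,L)\,G(u_0)\,h(t)^{-\theta}$ with $\theta>\sigma$ holds, even for infinitely differentiable objectives.

The dimension in Theorems 4.1 and 4.2 depends on $\theta$. We have not determined the worst exponent in a space of fixed dimension.
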